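# The Law of the Iterated Logarithm for the Variable Kernel Density Estimator of Breiman, Meisel and Purcell

Claude

*Autonomous unpublished manuscript*

The variable kernel estimator gives each observation in $\mathbf R^p$ its own bandwidth, equal to $\alpha_n$ times the distance to its $k_n$th nearest neighbor. We find its limit distribution and its exact almost sure rate at a point where the density is positive and satisfies a Hölder condition. The kernel is smooth and compactly supported, and the parameters satisfy regularity and growth conditions. These allow $k_n\ge2$ to be fixed or to diverge, and $\alpha_n$ to have any limit in $[0,\infty]$. Unless $\alpha_n\to0$, the randomness of the bandwidths enters at first order, and we identify the resulting constant. There is also a sharp threshold. Suppose that the effective sample size $m_n\asymp k_n\alpha_n^p$ grows faster than $\log\log n$. The law of the iterated logarithm then holds if $(m_n/\log\log n)^{k_n-1}\ge(\log n)^{2+\varepsilon}$, and fails for every centering if $(m_n/\log\log n)^{k_n-1}\le(\log n)^{2-\varepsilon}$. In the plane, with a $C^4$ kernel and density and a fixed multiplier at most one, the estimator attains the almost sure rate $(\log\log n/n)^{2/5}$.

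*Key words and phrases:* variable kernel estimator, nearest neighbor, law of the iterated logarithm, central limit theorem, Poisson process.

## 1. INTRODUCTION AND BACKGROUND

Let $X_1,X_2,\dots$ be independent points of $\mathbf R^p$ with an unknown density $f$, and let $K$ be a probability density. There are two classical ways to let nearest neighbor (nn) distances determine the amount of smoothing. The first goes back to Loftsgaarden and Quesenberry (1965). It uses the distance $R_n(x)$ from $x$ to the $k_n$th closest observation:

$$g_n(x)=\frac1{nR_n(x)^p}\sum_{i=1}^nK\Big(\frac{x-X_i}{R_n(x)}\Big).\tag{1.1}$$

In general $g_n$ is not a probability density, and with the uniform kernel it is not even integrable. The second method, due to Breiman, Meisel and Purcell (1977), attaches the bandwidths to the observations. Let $R_{n,i}$ be the distance from $X_i$ to the $k_n$th closest of the other $n-1$ observations, and let $\alpha_n>0$. The *variable kernel estimator* is

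$$\hat f_n(x)=\frac1n\sum_{i=1}^n\frac1{(\alpha_nR_{n,i})^p}K\Big(\frac{x-X_i}{\alpha_nR_{n,i}}\Big).\tag{1.2}$$

It is a probability density and is as smooth as $K$.

The pointwise theory of (1.1) is well developed; see Moore and Yackel (1977) and Mack and Rosenblatt (1979). Ralescu (1995) proved its law of the iterated logarithm (LIL). For general kernels he showed that $R_n(x)$ can be replaced by a deterministic radius, which reduces the problem to the fixed bandwidth theory of Hall (1981). He also pointed to the difficulty caused by bandwidths that are functions of nn distances, and raised the question of similar laws for other estimators.

Much less is known about (1.2), which involves $n$ dependent bandwidths. Devroye (1985) and Devroye and Penrod (1986) studied its consistency. Abramson (1982) and Terrell and Scott (1992) studied the bias of an idealized version, in which the bandwidth is a known function of the observation. For modified estimators whose bandwidths come from a kernel pilot estimate, Hall and Marron (1988) showed that the pilot can contribute at first order, and Giné and Sang (2010) obtained uniform almost sure rates. When $k_n$ is fixed, (1.2) resembles the nn sums treated by Bickel and Breiman (1983), Baryshnikov *et al.* (2008), Chatterjee (2008) and Krebs (2021). Its summands, however, are heavy tailed and concentrated in a shrinking window. To our knowledge, neither a limit distribution nor an exact almost sure rate at a point has been found for (1.2).

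We obtain both, treating fixed and growing $k_n$ together. The answer differs from that for (1.1) in two ways.

1. The bandwidths cannot in general be replaced by deterministic ones. When $k_n\to\infty$, the estimator fluctuates like a fixed bandwidth estimator with a different kernel, given in (2.6). If also $\alpha_n\to\infty$, the variance is at least $9/4$ times what the replacement would predict.

2. An effective sample size larger than $\log\log n$ is not enough for the LIL. A cluster of $k_n+1$ observations near $x$ produces a spike, and there is a sharp threshold below which these spikes dominate the Gaussian fluctuations.

Section 2 contains the central limit theorem and the LIL. Section 3 shows that the threshold is sharp and gives the fast rate in the plane. The assumptions are listed in (2.1)–(2.4), and none of them concerns $f$ away from $x$. The longer auxiliary proofs are in the Appendix.

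## 2. THE LIL, VARIABLE KERNEL CASE

Fix $x$. Let $\mu$ be the law of $X_1$, let $B(y,r)$ denote a closed ball, and let $c_0$ be the volume of $B(0,1)$. Put

$$m_n=\frac{k_n\alpha_n^p}{c_0},\qquad \ell_n=\log\log n,\qquad \Lambda_n=\frac{(k_n-1)\log(m_n/\ell_n)}{\ell_n}.$$

We make four assumptions.

**(2.1)** $K$ is an even probability density that vanishes outside $B(0,1)$ and has a Lipschitz gradient.

**(2.2)** $f(x)>0$, and $|f(y)-f(x)|=O(\|y-x\|^\gamma)$ as $y\to x$, for some $0<\gamma\le1$.

**(2.3)** $\alpha_n\to\alpha^*\in[0,\infty]$. Moreover $k_{n'}/k_n\to1$ and $\alpha_{n'}/\alpha_n\to1$ whenever $n\to\infty$ and $n'/n\to1$.

**(2.4)** $m_n\to\infty$, and $k_n=O(n^{1-\varepsilon})$ for some $\varepsilon>0$. Either $\alpha_n\le1$ for all large $n$, or $m_n=o(n^{2/3})$.

Since $k_n$ is an integer, (2.3) implies that it is eventually constant or tends to infinity.

To define the centering, let $q_y(u)=\inf\{r:\mu B(y,r)\ge u\}$, and let $\Gamma$ have the standard gamma law with shape $k_n$. Set

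$$\bar f_n(x)=E\int\frac1{(\alpha_nq_y(\Gamma/n))^p}K\Big(\frac{x-y}{\alpha_nq_y(\Gamma/n)}\Big)f(y)\,dy.\tag{2.5}$$

Here and below, a term with infinite bandwidth is zero.

Next we define the limiting constant $\tau$. Let $\dot K(u)=K(u)+p^{-1}u\cdot\nabla K(u)$, and let $U$ be uniform on $B(0,1)$. If $k_n\to\infty$, put

$$\tau^2=\int K^*(u)^2du,\qquad K^*(u)=\begin{cases}K(u),&\alpha^*=0,\\ K(u)+E\dot K(u+U/\alpha^*),&0<\alpha^*<\infty,\\ K(u)+\dot K(u),&\alpha^*=\infty.\end{cases}\tag{2.6}$$

For the remaining case, write

$$\Psi(u,v)=v^{-1}K(v^{-1/p}u),\qquad \kappa(v,v')=\int\Psi(u,v)\Psi(u,v')\,du.$$

Suppose that $k_n=k\ge2$ eventually. Let $V,V'$ be independent copies of $\Gamma/k$. Add the points $0$ and $z$ to a Poisson process of unit intensity on $\mathbf R^p$, and let $kV_z$ and $kV_z'$ be the volumes of their $k$th nn balls. Put

$$\tau^2=\frac k{k-1}\int K^2+\int_{\mathbf R^p}\big[E\kappa(V_z,V_z')-E\kappa(V,V')\big]dz.\tag{2.7}$$

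**THEOREM 1.** *Assume* (2.1)–(2.4) *and* $k_n\ge2$. *Then* $0<\tau<\infty$, *and the following hold.*

(a) $\sqrt{m_n}\,[\hat f_n(x)-\bar f_n(x)]$ *converges in law to* $N(0,\tau^2f(x)^2)$.

(b) *If in addition* $m_n/\ell_n\to\infty$ *and* $\liminf\Lambda_n>2$, *then*

$$\limsup_{n\to\infty}\ \pm\sqrt{\frac{m_n}{2\log\log n}}\,[\hat f_n(x)-\bar f_n(x)]=\tau f(x)\qquad a.s.\tag{2.8}$$

*Proof.* We embed the sample in a Poisson process and sort the terms of (1.2) by the size of their bandwidths. Step 1 removes the very largest bandwidths. Step 2 controls those that are unusually large or small, and this is where $\Lambda_n$ appears. Step 3 treats the typical ones, and Step 4 combines the estimates. The letters $c,C$ denote positive constants that may change from line to line. Inequalities are asserted for sufficiently large sample sizes.

*Step 1. Poisson embedding.* Take $x=0$ and write $f_0=f(0)$. Let $T_1<T_2<\cdots$ be the arrival times of an independent Poisson process of unit rate. Then $\Pi_t=\{X_i:T_i\le t\}$ is a Poisson process with mean measure $t\mu$.

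For $\theta=(t,k,\alpha)$, define $b$ and $h$ by $tf_0c_0b^p=k$ and $h=\alpha b$. Let $R(y)$ be the distance from $y$ to its $k$th nearest neighbor in $\Pi_t\setminus\{y\}$. Put

$$v(y)=(R(y)/b)^p,\qquad S(\Phi;\theta)=\sum_{y\in\Pi_t}\Phi(y/h,v(y)),\qquad S^\circ=S-ES.$$

Expectations are always taken with $\theta$ fixed. With $\theta_n=(T_n,k_n,\alpha_n)$, the definitions and the Mecke formula give

$$\hat f_n(0)=\frac{T_n}n\,\frac{f_0}{m_n}S(\Psi;\theta_n),\qquad \bar f_n(0)=\frac{f_0}{m_n}ES(\Psi;n,k_n,\alpha_n).\tag{2.9}$$

Fix any sequence $\rho_N\to0$. Let $\Theta=\Theta_N$ consist of the $\theta$ for which $t/N$, $k/k_N$ and $\alpha/\alpha_N$ lie in $[1-\rho_N,1+\rho_N]$. Under the first alternative in (2.4), we also require $\alpha\le1$. Write $\|\cdot\|_\Theta$ for the supremum over $\Theta$, and $b_N,h_N$ for the values of $b,h$ at $(N,k_N,\alpha_N)$. In bounds, $m$ and $k$ stand for $m_N$ and $k_N$.

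For part (b), let $\ell=\ell_N$. For part (a), let $\ell\ge1$ be an arbitrary constant. In both cases

$$w=\sqrt{m/\ell}\to\infty.$$

Call $Z_N\ge0$ *negligible* if, for some $\delta_N\to0$,

$$P(Z_N>\delta_N\sqrt{m\ell})\le Ce^{-3\ell},$$

with $C$ independent of $\ell$. In part (a) this implies $Z_N=o_P(\sqrt m)$.

We shall repeatedly use the following consequence of the definition of $R$.

**(P)** A set of diameter less than $r$ contains at most $k$ points $y\in\Pi_t$ with $R(y)\ge r$.

Choose a smooth $\chi\ge0$, supported in $[1/2,2]$, with $\sum_{j\in\mathbf Z}\chi(2^{-j}v)=1$ for $v>0$. Put

$$\Psi_j(u,v)=\Psi(u,v)\chi(2^{-j}v),\qquad r_j=2^{j/p}b_N.$$

A nonzero term of $S(\Psi_j;\theta)$ is at most $C2^{-j}$ and satisfies

$$r_j/3\le R(y)\le3r_j,\qquad \|y\|\le3\alpha r_j.$$

Choose $r_0^*>0$ such that $f_0/2\le f\le2f_0$ on $B(0,r_0^*)$. Let $\bar\alpha=\max(1,\alpha_N)$, and let $j^*$ be the largest $j$ with $100p\,\bar\alpha r_j\le r_0^*$. Then $2^{j^*}\asymp N/(k+m)$, so $N^c\le2^{j^*}\le CN$. Split $\Psi=\Psi^{\rm near}+\Psi^{\rm far}$ according as $j\le j^*$ or $j>j^*$.

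By (P), each level $j$ has at most $C(k+m)$ nonzero terms. Hence

$$S(\Psi^{\rm far};\theta)\le C(k+m)^2/N.$$

For $\alpha>1$ this is $o(\sqrt m)$ by (2.4). For $\alpha\le1$, a nonzero far term requires a ball of radius at least $c$ that contains the origin and only $O(k)$ points of $\Pi_{N/2}$. Such a ball contains one of finitely many fixed cubes of positive $\mu$-measure, so this has probability at most $e^{-cN}$. Therefore

$$\|ES(\Psi^{\rm far})\|_\Theta=o(\sqrt m),\qquad \|S^\circ(\Psi^{\rm far})\|_\Theta\ \text{is negligible}.\tag{2.10}$$

For the near part, with $\Gamma$ of shape $k$,

$$ES(\Psi^{\rm near};\theta)=t\,E\int\Psi^{\rm near}\big(y/h,(q_y(\Gamma/t)/b)^p\big)f(y)\,dy.\tag{2.11}$$

On the support of the integrand, all the balls involved lie in $B(0,r_0^*)$. There the second argument is comparable to $\Gamma/k$, and its logarithm is Lipschitz in $\log t$. The integrand and its derivative in $\log t$ are thus $O(k/\Gamma)$, and they vanish unless $\|y\|^p\le Ch^p\Gamma/k$. It follows that (2.11) is $O(m)$ and is Lipschitz in $\log t$ with constant $O(m)$.

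By (2.4), $T_n/n-1=o(m_n^{-1/2})$ a.s. Thus (2.9) and (2.10), with $N=n$, give

$$\frac{m_n}{f_0}[\hat f_n(0)-\bar f_n(0)]=\frac{T_n}nS^\circ(\Psi;\theta_n)+o(\sqrt{m_n})\qquad a.s.\tag{2.12}$$

*Step 2. Unusual bandwidths.* We use the following maximal inequality, proved in A.1.

**LEMMA 1.** *Let $\xi_i$ be finitely many separable random functions on $\Theta$. Suppose that $|\xi_i|\le A_i$ and*

$$|\xi_i(\theta)-\xi_i(\theta')|\le\sum_{r=1}^3|H_{ir}(\theta_r)-H_{ir}(\theta'_r)|,$$

*where $\theta_r$ is the $r$th coordinate and the $H_{ir}$ are random nondecreasing functions with values in $[0,B_i]$. Suppose that the pairs $(\xi_i,A_i)$ fall into a bounded number of families, each with independent members. Assume that $\sum EB_i^2\le\beta^2$ and*

$$\sum_i\log\big(1+2\lambda^2E[A_i^2e^{2\lambda A_i}]\big)\le2\lambda^2a^2\qquad(0<\lambda\le\lambda_0).\tag{2.13}$$

*Put $Z=\|\sum(\xi_i-E\xi_i)\|_\Theta$ and $L=\sqrt{\log(e+\beta/a)}$. Then, for $s>0$,*

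$$EZ\le CaL,\qquad P\{Z>C(aL+a\sqrt s+s/\lambda_0)\}\le Ce^{-s},$$

*where $C$ depends only on the number of families.*

Condition (2.13) holds whenever $\sum E[A_i^2e^{2\lambda_0A_i}]\le a^2$. In each application, $\xi_i$ will be Lipschitz in $\log\alpha$, and Lipschitz in $\log t$ between the arrivals in a certain cube. We obtain $H_{ir}$ and $B_i$ by adding to these Lipschitz bounds the bounds for the jumps at those arrivals and at the steps of $k$.

Let $J$ be a sufficiently large constant, and let $\Psi^{\rm tail}$ be the sum of the $\Psi_j$ with $|j|>J$ and $j\le j^*$. The constants in this step do not depend on $J$.

Fix such a $j$, and tile space by cubes $D$ of side $r_j$. Let $\xi_D$ be the contribution to $S(\Psi_j)$ of the points in $D$. At most $C\bar\alpha^p\le Cm$ cubes can contribute. Each $\xi_D$ is determined by the process in the concentric cube $D^+$ of side $7r_j$, so the independence hypothesis holds. Write $N_D$ for the number of points of $\Pi_{2N}$ in $D^+$. By (P), we may take

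$$A_D=Ck2^{-j}1_{E_D},\qquad B_D=Ck2^{-j}(k+N_D),$$

with the following events $E_D$.

For $j<0$, let $E_D=\{N_D>k_-\}$, where $k_-$ is the least value of $k$ in $\Theta$. Since $EN_D\le Ck2^j$,

$$P(E_D)\le(C2^j)^{k_-+1}.\tag{2.14}$$

For $j>0$, divide $D$ into a bounded number of equal cubes of diameter less than $r_j/3$. Let $E_D$ be the event that one of them contains at most $2k+1$ points of $\Pi_{N/2}$. Then $P(E_D)\le C\exp(-c2^jk)$.

Take $\lambda_0=c|j|2^j$ for $j<0$, with $c$ small enough that $e^{2\lambda_0A_D}\le2^{|j|k/10}$. Take $\lambda_0=2^j$ for $j>0$. Either $k_-=k\ge2$ or $k_-\sim k\to\infty$, so $k_--1-k/10\ge k/3$. For both signs of $j$ we obtain

$$\sum_DE[A_D^2e^{2\lambda_0A_D}]\le m\,2^{-|j|k/4},\qquad \sum_DEB_D^2\le Cmk^44^{|j|}.$$

Lemma 1 therefore applies with $aL\le C2^{-|j|/9}\sqrt m$. Summation over $j$ gives

$$E\|S^\circ(\Psi^{\rm tail})\|_\Theta\le C2^{-J/9}\sqrt m.\tag{2.15}$$

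Now assume the conditions of (b). There are $O(e^\ell)$ tail levels with $2^j\ge1/w$. Apply the probability bound of Lemma 1 to each of them with $s=3\ell$. Outside an event of probability $Ce^{-2\ell}$, their total contribution is at most

$$C2^{-J/9}\sqrt{m\ell}+C\ell w/\log w.$$

The second term is $o(\sqrt{m\ell})$, because $\ell w=\sqrt{m\ell}$.

By (2.14), the levels with $2^j<1/w$ have total mean at most $Cmk(C/w)^{k_-}=O(\ell)$. The probability that any of them is nonzero somewhere on $\Theta$ is at most

$$Cm(C/w)^{k_-+1}\le C\ell(C/w)^{k_--1}\le e^{-(1+c)\ell}.$$

The last inequality holds because $(k-1)\log w=\Lambda_N\ell/2$ and $\liminf\Lambda_N>2$. Consequently

$$P\big\{\|S^\circ(\Psi^{\rm tail})\|_\Theta>C2^{-J/9}\sqrt{m\ell}\big\}\le Ce^{-(1+c)\ell}.\tag{2.16}$$

*Step 3. Typical bandwidths.* Put $\Psi^J=\sum_{|j|\le J}\Psi_j$. The next lemma is proved in A.2 for growing $k_n$ and in A.3 for fixed $k_n$.

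**LEMMA 2.** *For each fixed large $J$ there are random variables $M_N$, determined by the point set $\Pi_N$, such that $\|S^\circ(\Psi^J)-M_N\|_\Theta$ is negligible and*

$$\log Ee^{\lambda M_N}=\tfrac12\lambda^2m(\tau_J^2+o(1))+O(m|\lambda|^3)\tag{2.17}$$

*uniformly for $\lambda$ in a neighborhood of zero. Moreover $\tau_J\to\tau\in(0,\infty)$ as $J\to\infty$.*

By (2.17), $M_N/\sqrt m$ converges in law to $N(0,\tau_J^2)$. Combine this with (2.10), (2.12) and (2.15), taking $N=n$ and $\rho_N=N^{-1/3}$. Letting $J\to\infty$ proves (a).

*Step 4. The almost sure limit.* In (2.17) take $\lambda=s/w$, with $s$ fixed. The Gärtner–Ellis theorem gives, for $u>0$,

$$P(\pm M_N>u\sqrt{2m\ell})=\exp\{-(u^2/\tau_J^2+o(1))\ell\}.\tag{2.18}$$

Let $N_i=\lceil\exp(i/\log i)\rceil$. Then $N_{i+1}/N_i\to1$ and $\ell_{N_i}\sim\log i$. By (2.3), we can choose $\rho_N\to0$ so that, almost surely for large $i$, we have $\theta_n\in\Theta_{N_i}$ whenever $N_i\le n<N_{i+1}$.

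The exceptional probabilities in (2.10), (2.16) and Lemma 2 are summable along $N_i$. So is (2.18) when $u>\tau_J$. By (2.12) and the Borel–Cantelli lemma, the left side of (2.8) is at most $f_0(\tau_J+C2^{-J/9})$.

For the opposite inequality we use a consequence of the Hoeffding decomposition. The variance inequality behind it is classical; see Dembo, Kagan and Shepp (2001).

**LEMMA 3.** *Let $\zeta_1,\zeta_2,\dots$ be i.i.d., and let the event $F_i$ depend symmetrically on $\zeta_1,\dots,\zeta_{2^i}$. If $\sum P(F_i)=\infty$, then almost surely infinitely many $F_i$ occur.*

Indeed, condition a symmetric function of $n$ variables on $n'$ of them. This multiplies the variance of its Hoeffding component of order $r\ge1$ by $\binom{n'}r/\binom nr\le n'/n$. Thus

$$|\operatorname{Cov}(1_{F_i},1_{F_j})|\le2^{-|i-j|/2}\sqrt{P(F_i)P(F_j)}.$$

The variance of $\sum_{i\le I}1_{F_i}$ is therefore at most a constant times its mean, and Chebyshev's inequality proves the lemma.

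The set $\Pi_N$ is the union of $N$ i.i.d. point processes, so $M_N$ is a symmetric function of them. By (2.18) and Lemma 3, for every $u<\tau_J$ and either sign, $\pm M_N>u\sqrt{2m\ell}$ infinitely often along $N=2^i$. The exceptional probabilities are summable along this sequence too. Hence the left side of (2.8) is at least $f_0(\tau_J-C2^{-J/9})$. Let $J\to\infty$. ∎

When the bias is small, the centering can be replaced by the density itself.

**COROLLARY.** *Put $d_n=m_n\{(k_n+m_n)/n\}^{2\gamma/p}$. In Theorem 1, $\bar f_n(x)$ may be replaced by $f(x)$ in* (a) *if $d_n\to0$, and in* (b) *if $d_n=o(\ell_n)$.*

*Proof.* Take $N=n$. By (2.10), the far terms contribute $o(m_n^{-1/2})$ to $\bar f_n(0)$. In (2.11), the event $\Gamma>c2^{j^*}k$ contributes $O(e^{-n^c})$.

Off that event, put $q=(\Gamma/(nc_0f_0))^{1/p}$. The integral is then over $\|y\|\le C\alpha q$, where the cutoff in $\Psi^{\rm near}$ equals one. In this region $f(y)/f_0$ and $q_y(\Gamma/n)/q$ are both $1+O((\bar\alpha q)^\gamma)$. Since $K$ is Lipschitz, taking expectations gives

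$$\bar f_n(0)-f_0=O\big(\{(k_n+m_n)/n\}^{\gamma/p}\big)+o(m_n^{-1/2}).\qquad∎$$

*Remarks.*

1. If $\alpha_n$ is bounded and $m_n/\ell_n\to\infty$, then $\Lambda_n\to\infty$. For a fixed multiplier, the only lower growth condition in (b) is thus $k_n/\log\log n\to\infty$. Ralescu (1995) reached this growth condition for (1.1) with the uniform kernel, and required powers of $\log n$ for other kernels.

2. Deterministic bandwidths $\alpha_nq_y(k_n/n)$ would lead to the constant $\int K^2$. The extra term in (2.6) arises because each observation also shortens the nn distances of the observations around it. Integration by parts gives $\int K\dot K=\frac12\int K^2$. Hence, if $k_n\to\infty$ and $\alpha^*=\infty$, the Cauchy–Schwarz inequality gives $\tau^2\ge\frac94\int K^2$. For the biweight kernel on the line the ratio is exactly $3$.

## 3. SHARPNESS OF THE THRESHOLD AND THE PLANAR CASE

The number $2$ in Theorem 1(b) cannot be lowered.

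**THEOREM 2.** *Assume* (2.1)–(2.4), $m_n/\ell_n\to\infty$ *and* $\limsup\Lambda_n<2$. *Then, for every sequence of constants $e_n$,*

$$\limsup_{n\to\infty}\sqrt{\frac{m_n}{\log\log n}}\;|\hat f_n(x)-e_n|=\infty\qquad a.s.\tag{3.1}$$

*If $k_n=1$ for all $n$, this remains true with $\log n\,\log\log n$ in place of $\log\log n$.*

*Proof.* We work with the sample of size $n$ and suppress the index $n$. Take $x=0$, define $b,h$ as before with $t=n$, and put $w=\sqrt{m/\ell}$. Write

$$v_i=(R_{n,i}/b)^p,\qquad S_n=\frac{m\hat f_n(0)}{f_0}=\sum_{i\le n}\Psi(X_i/h,v_i).$$

Let $a=\sqrt{m\ell}$ if $k\ge2$, and $a=\sqrt{m\ell\log n}$ if $k=1$. The hypotheses imply $k=o(\ell)$ and $\alpha\to\infty$.

Suppose the assertion is false. By the Hewitt–Savage law, there are constants $C_1$ and $e_n'$ such that

$$|S_n-e_n'|\le C_1a\quad\text{for all large }n,\text{ a.s.}\tag{3.2}$$

We show that clusters violate (3.2) infinitely often.

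Let $L$ be a large constant, and put $v=k/(La)$ and $r=v^{1/p}b$. Note that $v\le1/w\to0$. Choose $u_0$ and $\delta>0$ such that $K\ge\delta$ on $B(u_0,3\delta)$. There are at least $c\alpha^p$ disjoint balls $B_s=B(z_s,3r)$ with centers in $B(\alpha ru_0,\delta\alpha r)$.

Fix a small $\delta'>0$, and choose $z_s'$ at distance $r$ from $z_s$. Let $F_s$ be the event that $B(z_s,\delta'r)$ contains exactly $k$ observations, $B(z_s',\delta'r)$ contains exactly one, and the rest of $B_s$ is empty. On $F_s$, each of the first $k$ observations has $|R_{n,i}/r-1|\le2\delta'$. Together they contribute at least $ck/v=cLa$ to $S_n$, with $c$ independent of $L$.

The three balls have $\mu$-measure comparable to $kv/n$. The multinomial formula therefore gives

$$P(F_s)\ge(cv)^{k+1},\qquad \max_sP(F_s)\to0,\qquad P(F_s\cap F_{s'})\le2P(F_s)P(F_{s'})\quad(s\ne s').\tag{3.3}$$

Next we couple an ordinary sample with one conditioned on $F_s$, using a common i.i.d. sequence for the observations outside $B_s$. With probability tending to one, the ordinary sample has at most $k$ points in $B_s$. The conditioned sample is then obtained from it by changing the contents of $B_s$ and deleting at most $k+1$ other points. Since $k=o(\ell)$, the deleted points all lie outside $B(0,\ell^{-1/p})$ with probability tending to one.

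A term of the ordinary sum is unchanged unless its closed nn ball meets $B_s$ or contains a deleted point. All terms are nonnegative, so the loss is at most the total of the following three groups of original terms.

* *Terms with $v_i<1/w$.* For $X_i$ near zero and $u\le1$, we have $P(v_i\le u\mid X_i)\le(Cu)^k$. Summing over dyadic ranges of $v_i$ shows that these terms have total expectation at most $Cm(C/w)^k\le Ca$.

* *Terms with $v_i\ge1/w$ whose ball meets $B_s$.* Here $R_{n,i}\ge r$. By (P) there are at most $Ck$ of them in each dyadic range. Their sum is at most $Ckw=o(a)$.

* *Nonzero terms whose ball contains a deleted point.* These have $(1+\alpha)R_{n,i}\ge\ell^{-1/p}$, so $v_i^{-1}\le C\ell m/n$. Using (P) in each dyadic range bounds their sum by $Ck^2\ell m/n=o(1)$.

The inequality in (3.2) has probability tending to one for the ordinary sample. For a sufficiently large fixed $L$, Markov's inequality thus gives, uniformly in $s$,

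$$P(S_n>e_n'+C_1a\mid F_s)\ge\tfrac12.$$

If $\sum_sP(F_s)>1/4$, discard sites until this sum lies in $[1/8,1/4]$. Bonferroni's inequality and (3.3) then yield

$$P(S_n>e_n'+C_1a)\ge c\min\{1,\alpha^p(cv)^{k+1}\}.\tag{3.4}$$

For $k=1$, the right side is at least $c/(\ell\log n)$. For $k\ge2$, we have $\alpha^pv^2\ge c/\ell$ and

$$(k-1)\log\frac1{cv}\le(k-1)\log w+k\log\frac{C\ell}k=\big(\tfrac12\Lambda_n+o(1)\big)\ell,$$

so the right side is at least $(\log n)^{-1+c}$. In either case the probabilities (3.4) have a divergent sum along $n=2^i$. Lemma 3 now contradicts (3.2). ∎

*Remarks.*

3. Fix $k\ge2$ and let $\alpha_n^p=(\log n)^s$. The central limit theorem holds for every $s>0$. The LIL holds for $s>2/(k-1)$ and fails for $0<s<2/(k-1)$. For $k=1$ we have $\Lambda_n=0$, so it fails even when $m_n$ is a power of $n$ allowed by (2.4).

4. We have not determined what happens when $\liminf\Lambda_n\le2\le\limsup\Lambda_n$, nor the exact size of the error in the situation of Theorem 2.

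5. The second moments of the kernel $K^*$ in (2.6) equal $1-2/p$ times those of $K$ whenever $\alpha^*>0$. They vanish in the plane. This agrees with the square root law of Abramson (1982), since planar nn distances are approximately proportional to $f^{-1/2}$. The next theorem gives the corresponding almost sure result for (1.2) itself, with no pilot estimate and no truncation of the bandwidths.

**THEOREM 3.** *Let $p=2$ and $\alpha_n=\alpha\in(0,1]$. Let $K$ be a $C^4$ kernel satisfying* (2.1), *and let $f$ be positive and $C^4$ near $x$. Assume* (2.3) *and $k_n/\ell_n\to\infty$. If $k_n=o(n^{4/5}\ell_n^{1/5})$, then* (2.8) *holds with $f(x)$ in place of $\bar f_n(x)$. If $k_n\asymp n^{4/5}\ell_n^{1/5}$, then*

$$0<\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{2/5}|\hat f_n(x)-f(x)|<\infty\qquad a.s.$$

The proof is in A.4. By comparison, consider (1.1) in the plane with a nonnegative spherically symmetric kernel. Its bias is of order $k_n/n$ wherever $\Delta f(x)\ne0$ (Mack and Rosenblatt, 1979), which limits its root mean square error to the order $n^{-1/3}$.

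## APPENDIX

### A.1. Proof of Lemma 1

Let $|A|$ and $|B|$ be the Euclidean norms of $(A_i)$ and $(B_i)$. Letting $\lambda\to0$ in (2.13) gives $E|A|^2\le a^2$. It is enough to treat one independent family.

Put $H_r=2\sum_iA_iH_{ir}$. These functions are nondecreasing, take values in $[0,2|A||B|]$, and satisfy

$$\sum_i(\xi_i(\theta)-\xi_i(\theta'))^2\le\sum_{r=1}^3|H_r(\theta_r)-H_r(\theta_r')|.$$

The vectors $(\xi_i(\theta))_i$ have norm at most $|A|$. By the last display, they are covered by $(1+6|A||B|/u^2)^3$ sets of diameter at most $u$. Symmetrization and Dudley's entropy bound give

$$EZ\le CE\Big[|A|\sqrt{\log(e+|B|/|A|)}\Big].$$

The expression in brackets is concave and increasing in $(|A|,|B|)$. Jensen's inequality yields $EZ\le CaL$.

For the tail we use the martingale method of Yurinskii (1976). Reveal the pairs $(\xi_i,A_i)$ in turn. The $i$th martingale difference of $Z$ has absolute value at most $A_i+EA_i$. By convexity of $u^2e^{\lambda u}$ on $[0,\infty)$, its conditional moment generating function is at most

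$$1+\tfrac12\lambda^2E\big[(A_i+EA_i)^2e^{\lambda(A_i+EA_i)}\big]\le1+2\lambda^2E[A_i^2e^{2\lambda A_i}].$$

Hence $\log Ee^{\lambda(Z-EZ)}\le2\lambda^2a^2$ for $0<\lambda\le\lambda_0$. Apply Markov's inequality with $\lambda=\min(\lambda_0,\sqrt s/a)$. ∎

### A.2. Proof of Lemma 2 When $k_n\to\infty$

Constants may now depend on $J$. Regard $\Pi_t$ as a counting measure, and put

$$\nu_t=\Pi_t-t\mu,\qquad \bar v(y)=(q_y(k/t)/b)^p.$$

Only the ball $B(0,C\bar\alpha b_N)$ matters. There $f/f_0=1+O(N^{-c})$ and $\bar v=1+O(N^{-c})$, by (2.2) and (2.4). Also $\bar v(y)$ is uniformly Lipschitz in $\log t$ and $\log k$.

*Linearization when $\alpha^*>0$.* Cover the relevant ball by $O(m/k)$ cubes $D$ of side $b_N$. Set

$$g(y)=k^{-1}\dot K(y/h)\,\nu_t(B(y,b)),$$

$$\xi_D(\theta)=\sum_{y\in\Pi_t\cap D}\big[\Psi^J(y/h,v(y))-\Psi^J(y/h,\bar v(y))\big]-tf_0\int_Dg(y)\,dy.$$

Fubini's theorem gives

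$$S^\circ(\Psi^J;\theta)=\int G_\theta\,d\nu_t+\sum_D(\xi_D-E\xi_D),\tag{A.1}$$

where

$$G_\theta(z)=\Psi^J(z/h,\bar v(z))+E\dot K(z/h+U/\alpha).$$

We show that the sum in (A.1) is negligible, uniformly on $\Theta$. Each $\xi_D$ is determined by the process in a concentric cube $D^+$ of side $Cb_N$.

Put $\varepsilon=\min(k,w)^{-c_1}$. Choose $c_1>0$ so small that $|f/f_0-1|\le\varepsilon$ on these cubes and $\varepsilon^{-p-3}\le\min(k,w)^{1/2}$. For a fixed $D$, let $W$ be the supremum of $|\nu_t(A)|$ over $t\le2N$ and over all cubes, balls and differences of two balls $A$ in $D^+$. Let $W'$ be the same supremum over those sets of volume at most $C\varepsilon b_N^p$.

We use a standard inequality. Consider a Poisson process of total mean at most $M$, and a Vapnik–Chervonenkis class of sets of mean at most $\eta M$, where $0<\eta\le1$. With probability at least $1-e^{-s}$, all the centered counts are bounded in absolute value by

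$$C\big(\sqrt{\eta Ms'}+s'\big),\qquad s'=s+\log(e/\eta),$$

where $C$ depends only on the dimension of the class. This is the concentration inequality of Reynaud-Bouret (2003), combined with the expectation bound of Giné and Guillou (2001) applied conditionally on the number of points. Thus, for $s\ge1$, with probability at least $1-2e^{-s}$,

$$W\le C(\sqrt{ks}+s),\qquad W'\le C(\varepsilon^{1/3}\sqrt{ks}+s).\tag{A.2}$$

Suppose first that $W\le\varepsilon k$. Then $D$ contains $O(k)$ points, and $v(y)=1+O(\varepsilon)$ at each of them. The ball $B(y,R(y))$ contains exactly $k+1$ points, so

$$k(v(y)-\bar v(y))(1+O(\varepsilon))=1-\nu_t(B(y,R(y))).$$

It follows that

$$k(v(y)-\bar v(y))=-\nu_t(B(y,b))+O(1+W'+\varepsilon W).$$

The derivative $\partial_v\Psi^J$ is Lipschitz and equals $-\dot K$ at $v=1$. Taylor's formula, followed by replacing $f_0$ by $f$, therefore gives

$$\xi_D=\int_Dg\,d\nu_t+O(1+W'+\varepsilon W).$$

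Divide $D$ into $O(\varepsilon^{-p})$ cubes of side at most $\varepsilon b_N$. We have $|g|\le CW/k$, and the oscillation of $g$ on each small cube is at most $C(W'+\varepsilon W)/k$. The total variation of $\nu_t$ on $D$ is $O(k)$. Hence

$$\Big|\int_Dg\,d\nu_t\Big|\le C(W'+\varepsilon W+\varepsilon^{-p}W^2/k).$$

If instead $W>\varepsilon k$, the definition of $\xi_D$ gives $|\xi_D|\le C(k+W)\le CW/\varepsilon$. In both cases we may take

$$A_D=C\big[1+W'+\varepsilon W+\varepsilon^{-p-2}\min(W^2/k,W)\big].$$

By (A.2), $A_D$ is stochastically dominated by $\sigma\sqrt\zeta+\sigma'\zeta$. Here $\zeta-2$ is standard exponential, $\sigma=C\varepsilon^{1/3}\sqrt k$, and $\sigma'=C\varepsilon^{-p-2}\le\sigma$. For $\lambda\le1/(8\sigma')$ we have $2\lambda(\sigma\sqrt\zeta+\sigma'\zeta)\le4\lambda^2\sigma^2+\zeta/2$, and so

$$E[A_D^2e^{2\lambda A_D}]\le C\sigma^2e^{4\lambda^2\sigma^2}.$$

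Since $\log(1+Cue^{4u})\le(C+4)u$, condition (2.13) holds with

$$a=C\varepsilon^{1/3}\sqrt m,\qquad \lambda_0=c\varepsilon^{p+2}.$$

Put $N_D=\Pi_{2N}(D^+)$. The jumps and Lipschitz constants of $\xi_D$ are at most $C(k+N_D)$. We may therefore take $B_D=C(k+N_D)^2$ and $\beta=Ck^2\sqrt m$. Outside an event of probability $Ce^{-3\ell}$, Lemma 1 bounds the sum in (A.1) by

$$C\varepsilon^{1/3}\sqrt{m(\log k+\ell)}+C\ell\sqrt w.$$

This is $o(\sqrt{m\ell})$. Indeed, $\varepsilon^{2/3}\log k=o(\ell)$ is clear when $k\le w$, and follows from $k\le Cw^2\ell$ when $k>w$.

*Linearization when $\alpha^*=0$.* Omit the second term of $G_\theta$, and define $W$ for one cube $D$ centered at the origin. If $W\le ck$, the calculation above gives $|v(y)-\bar v(y)|\le C(1+W)/k$. Otherwise we use the boundedness of $\Psi^J$. In either case, replacing every $v(y)$ by $\bar v(y)$ changes $S(\Psi^J;\theta)$ by at most

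$$C\,\Pi_{2N}(B(0,Ch_N))\,(1+W)/k.$$

This has mean $O(m/\sqrt k)$. By (A.2) and the Poisson tail bound, it is $O(m\sqrt{\ell/k})$ outside an event of probability $Ce^{-3\ell}$. Since $m/k\to0$, it follows that $\|S^\circ(\Psi^J)-\int G_\theta\,d\nu_t\|_\Theta$ is again negligible.

*The linear term.* In both cases put

$$M_N=\int K^*(z/h_N)\,d\nu_N(z).$$

The functions $G_\theta$ are bounded, supported in $B(0,Ch_N)$, and uniformly Lipschitz in $(\log t,\log k,\log\alpha)$. They differ from $K^*(\cdot/h_N)$ by $o(1)$, uniformly.

Cover the ball by $O(m)$ cubes $D$ of side $N^{-1/p}$, and apply Lemma 1 to the independent processes

$$\sum_{z\in\Pi_t\cap D}G_\theta(z)-\sum_{z\in\Pi_N\cap D}K^*(z/h_N).$$

Let $N_D$ count the arrivals in $D$ up to time $2N$, and $N_D'$ those with $|t/N-1|\le\rho_N$. Their means are $O(1)$ and $O(\rho_N)$. We may take $A_D=o(1)N_D+CN_D'$ and $B_D=CN_D$. Then $a=o(\sqrt m)$, $\beta=O(\sqrt m)$ and $\lambda_0=1$, so $\|\int G_\theta\,d\nu_t-M_N\|_\Theta$ is negligible.

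Finally,

$$\log Ee^{\lambda M_N}=N\int\big[e^{\lambda K^*(z/h_N)}-1-\lambda K^*(z/h_N)\big]f(z)\,dz.$$

Since $Nf_0h_N^p=m$, this gives (2.17) with $\tau_J=\tau$. The constant is positive because $\int K^*=1$. ∎

### A.3. Proof of Lemma 2 When $k_n=k\ge2$

Again constants may depend on $J$. Write $S(\Psi^J)=\sum_D\xi_D$, where $\xi_D$ is the contribution of one of $O(m)$ cubes of side $b_N$. By (P), $|\xi_D|\le C$. Each $\xi_D$ is determined by the process in a concentric cube $D^+$ of side $Cb_N$. Put

$$M_N=S^\circ(\Psi^J;N,k,\alpha_N).$$

Apply Lemma 1 to $\xi_D(\theta)-\xi_D(N,k,\alpha_N)$. We may take

$$A_D=C\rho_N+C1_{E_D},\qquad B_D=C(1+\Pi_{2N}(D^+)),$$

where $E_D$ is the event of an arrival in $D^+$ with $|t/N-1|\le\rho_N$. Thus $a^2=O(\rho_Nm)$, $\beta^2=O(m)$ and $\lambda_0=1$. This proves negligibility.

We next use a cumulant bound of Féray, Méliot and Nikeghbali (2016, Chapter 9). Suppose $M$ variables bounded by $A$ have a dependency graph of maximal degree $d$. Then the $r$th cumulant of their sum is at most

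$$2^{r-1}r^{r-2}M(d+1)^{r-1}A^r$$

in absolute value. Here this is at most $mC^rr!$. Hence (2.17) follows once we show that $\operatorname{Var}M_N/m$ converges.

The variance calculation is the usual one for stabilizing sums, as in Baryshnikov and Yukich (2005). Dilate space by $(Nf_0)^{1/p}$. The intensity then tends to one uniformly on the relevant region, and the summands are bounded and have bounded range of dependence. The one-point and two-point Mecke formulas give

$$\frac{\operatorname{Var}M_N}m\to\tau_J^2=\int\Sigma(\Psi^J(u,\cdot))\,du,$$

where

$$\Sigma(\phi)=E\phi(V)^2+\int\big[E\phi(V_z)\phi(V_z')-(E\phi(V))^2\big]dz.$$

Define $\kappa_J$ from $\Psi^J$ as $\kappa$ was defined from $\Psi$. Then $\kappa_J\uparrow\kappa$ and $\kappa(v,v')\le C/\max(v,v')$. The diagonal term of $\tau_J^2$ tends to

$$E\kappa(V,V)=E[V^{-1}]\int K^2=\frac k{k-1}\int K^2.$$

It remains to dominate $|E\kappa_J(V_z,V_z')-E\kappa_J(V,V')|$ by an integrable function of $z$.

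For $\|z\|\le1$, let $\Gamma_j$ be the volume of the $j$th nn ball of the origin before $z$ is added. Then

$$kV_z=\min\{\Gamma_k,\max(\Gamma_{k-1},c_0\|z\|^p)\}.$$

Because $k\ge2$, both $E\Gamma_k^{-1}$ and $E\Gamma_{k-1}^{-1/2}$ are finite. Thus $EV_z^{-1}\le C\|z\|^{-p/2}$, which is integrable near zero.

For $\|z\|>1$, realize $V$ and $V'$ from independent processes that agree with the given one on $B(0,\|z\|/2)$ and $B(z,\|z\|/2)$, respectively. The pairs $(V,V')$ and $(V_z,V_z')$ coincide unless one of these balls contains fewer than $k$ points. In that case both values of $\kappa_J$ are at most $C$. The difference is therefore $O(\exp(-c\|z\|^p))$, uniformly in $J$.

Dominated convergence now shows that (2.7) converges absolutely and that $\tau_J\to\tau$.

To prove positivity, take $\phi=\Psi^J(u,\cdot)$. The number $\Sigma(\phi)$ is the limiting variance, per unit volume, of the sum of the scores $\phi(v(y))$ of a unit Poisson process over a growing cube. At intensity $\lambda$, the mean per unit volume is $\lambda E\phi(V/\lambda)$. Its derivative at $\lambda=1$ is

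$$E[(k+1-kV)\phi(V)].$$

This derivative is also the covariance, per unit volume, between the sum and the number of points in the cube enlarged by the range of dependence. By the Cauchy–Schwarz inequality, $\Sigma(\phi)$ is at least its square. Fatou's lemma gives

$$\tau^2\ge\int\big(E[(k+1-kV)\Psi(u,V)]\big)^2du.$$

The function being squared has integral $E(k+1-kV)=1$, so $\tau>0$. ∎

### A.4. Proof of Theorem 3

By Theorem 1 and Remark 1, it suffices to prove

$$\bar f_n(0)-f(0)=O((k_n/n)^2).\tag{A.3}$$

Since $\alpha\le1$, Step 1 shows that the far terms contribute $O(e^{-cn})$. As in the Corollary, we may also restrict $s=(\Gamma/n)^{1/2}$ to be smaller than a fixed constant, and $y$ to satisfy $\|y\|\le Cs$.

Uniformly for $y$ near zero,

$$\mu B(y,r)=\pi r^2\big[f(y)+r^2\Delta f(y)/8+O(r^4)\big].$$

Inverting this gives

$$q_y(s^2)=s\big[a_0(y)+s^2a_1(y)+O(s^4)\big],$$

where $a_0=(\pi f)^{-1/2}$ is $C^4$ and $a_1=-a_0^3\Delta f/(16f)$ is $C^2$. Define

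$$\mathcal K(z,r)=(\alpha r)^{-2}K(z/(\alpha r)),$$

$$F_0(z,y)=f(y)\mathcal K(z,a_0(y)),\qquad F_1(z,y)=f(y)a_1(y)\,\partial_r\mathcal K(z,a_0(y)).$$

After the substitution $y=sz$, the near part of the integral in (2.5) becomes

$$\int\big[F_0(z,sz)+s^2F_1(z,sz)\big]dz+O(s^4),\tag{A.4}$$

with $z$ in a fixed bounded set. For a multi-index $\iota$,

$$\int z^\iota F_0(z,y)\,dz=f(y)(\alpha a_0(y))^{|\iota|}\int z^\iota K(z)\,dz.$$

This vanishes when $|\iota|$ is odd. When $|\iota|=2$ it does not depend on $y$, because $fa_0^2=1/\pi$. Similarly, $\int z^\iota F_1(z,y)\,dz=0$ for $|\iota|\le1$.

Expand $F_0$ in its second argument through order three, and $F_1$ through order one. By these identities, every term of (A.4) integrates to zero except $f(0)$ and a remainder $O(s^4)$. Since $Es^4=k_n(k_n+1)/n^2$, this proves (A.3). ∎
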